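# Upper Lipschitz Continuity of Polyhedral Multifunctions by Linear Algebra

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Robinson proved that a multifunction between finite-dimensional spaces, whose graph is a finite union of polyhedral convex sets, is locally upper Lipschitzian at every point, with a modulus independent of the point. We prove this by a short induction on the number of slack inequalities, using only elementary facts about affine sets. Hoffman's error bound and the Lipschitz theorem of Walkup and Wets are not used; both come out as consequences.

**SIGNIFICANCE AND EXPLANATION**

Robinson's theorem underlies much of the stability theory of linear complementarity and quadratic programming. It is usually deduced from a global estimate for systems of linear inequalities, and that estimate carries most of the difficulty. We show that if the neighborhood is chosen first, the corresponding estimate for linear *equations* is enough.

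## 1. Introduction

The subject of this paper is Proposition 1 of Robinson [8], the main result of that work. This section fixes the terminology. Section 2 gives the new proof, compares it with earlier ones, and treats Robinson's second continuity result by the same device. Section 3 recovers the classical estimates for linear inequalities.

A *multifunction* $F$ from $\mathbb R^n$ to $\mathbb R^m$ assigns to each $x$ a set $F(x)\subset\mathbb R^m$, possibly empty. Its *graph* is $\{(x,y)\mid y\in F(x)\}$, and its *inverse* is given by $F^{-1}(y):=\{x\mid y\in F(x)\}$. We put $\operatorname{dom}F:=\{x\mid F(x)\ne\emptyset\}$ and $\operatorname{im}F:=\operatorname{dom}F^{-1}$, and we write $\pi(x,y):=x$.

We call $F$ *polyhedral* if its graph is the union of finitely many *components*, each of the form

$$G=\{z\in\mathbb R^n\times\mathbb R^m\mid g_i(z)\le 0,\ i\in I\}, \tag{1}$$

with $I$ finite and each $g_i$ affine. The inverse is then polyhedral too. An example with one component is the map sending $b$ to $\{y\mid Ay\le b\}$. A typically nonconvex example is the map sending $a$ to the solution set of the complementarity problem

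$$y\ge0,\qquad Ay-a\ge0,\qquad \langle y,Ay-a\rangle=0 .$$

Here one obtains a component by specifying, for each $j$, which of $y_j$ and $(Ay-a)_j$ is to vanish.

Fix a description (1) of each component. At a point $z\in G$, the $i$th inequality is *active* if $g_i(z)=0$ and *slack* if $g_i(z)<0$. A *flat* of $G$ is a nonempty set of the form

$$\{z\mid g_i(z)=0,\ i\in J\},\qquad J\subset I,$$

where $J=\emptyset$ gives the whole space. Flats are affine sets, and there are finitely many of them.

## 2. Continuity results

The norms on $\mathbb R^n$ and $\mathbb R^m$ are arbitrary, and $B$ is the closed unit ball. As in [8], $F$ is *locally upper Lipschitzian at $x_0$ with modulus $\lambda$* if there is a neighborhood $N$ of $x_0$ such that

$$F(x)\subset F(x_0)+\lambda\|x-x_0\|B\qquad\text{for all }x\in N. \tag{2}$$

We do not require $x_0\in\operatorname{dom}F$. The only preparation needed is the affine case.

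**LEMMA.** *For each nonempty affine set $L\subset\mathbb R^n\times\mathbb R^m$ there is a number $\lambda_L\ge0$ with the following property. If $(x,y)\in L$ and $x'\in\pi(L)$, then there is $y'$ with $(x',y')\in L$ and $\|y'-y\|\le\lambda_L\|x'-x\|$.*

PROOF: Let $V$ be the subspace parallel to $L$. By lifting a basis of $\pi(V)$ to $V$, define a linear map $T:\pi(V)\to\mathbb R^m$ with $(u,Tu)\in V$ for all $u\in\pi(V)$. Take $\lambda_L:=\|T\|$ and $y':=y+T(x'-x)$. ∎

**PROPOSITION 1** (Robinson). *For each polyhedral multifunction $F$ from $\mathbb R^n$ to $\mathbb R^m$ there is one constant $\lambda$ such that $F$ is locally upper Lipschitzian with modulus $\lambda$ at every $x_0\in\mathbb R^n$.*

PROOF: Let $\lambda\ge0$ be an upper bound for the numbers $\lambda_L$, where $L$ ranges over the flats of all the components. The finitely many sets $\pi(L)$ are affine, hence closed. Given $x_0$, we can therefore choose an open ball $N$ centered at $x_0$ such that

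$$\text{every }\pi(L)\text{ that meets }N\text{ contains }x_0. \tag{3}$$

Fix a component $G$, and let $(x,y)\in G$ with $x\in N$. We show that $y\in F(x_0)+\lambda\|x-x_0\|B$, by induction on the number of inequalities of $G$ that are slack at $(x,y)$.

Let $L$ be the flat defined by the inequalities active at $(x,y)$. By (3) we have $x_0\in\pi(L)$, so the lemma provides

$$(x_0,y')\in L\quad\text{with}\quad\|y-y'\|\le\lambda\|x-x_0\|.$$

If $(x_0,y')\in G$, we are done. This covers the case of no slack inequalities, since then $L\subset G$.

Otherwise, travel along the segment from $(x,y)$ to $(x_0,y')$, and let

$$(x_t,y_t):=(1-t)(x,y)+t(x_0,y'),\qquad 0\le t<1,$$

be its last point in $G$. The inequalities active at $(x,y)$ are still active there, because the segment lies in $L$. At least one more is active, since otherwise we could travel farther. As $x_t\in N$, the induction hypothesis gives $y_0\in F(x_0)$ with $\|y_t-y_0\|\le\lambda\|x_t-x_0\|$. Hence

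$$\|y-y_0\|\le\|y-y_t\|+\|y_t-y_0\|\le t\lambda\|x-x_0\|+(1-t)\lambda\|x-x_0\|=\lambda\|x-x_0\|.$$

This completes the induction and proves (2). ∎

Points $x_0\notin\operatorname{dom}F$ needed no separate treatment. For such a point, (2) says that $N$ misses $\operatorname{dom}F$, so the proof also shows that $\operatorname{dom}F$ is closed.

The earlier proofs known to us rest on two facts about a single component: its sections are Lipschitzian on their domain, and that domain is closed. Robinson [8] takes the first fact from Walkup and Wets [11], and localizes by means of a lemma proved by strong separation of polyhedra. He also mentions an earlier argument of his own based on Hoffman's theorem [5]. The textbook treatments [9, Examples 9.35 and 9.57] and [3, Sections 3C and 3D] likewise pass through the Lipschitz property of the convex case.

That property has short proofs of its own, through Hoffman's bound. They typically express the distance to a polyhedron by multipliers or duality, and then bound the multipliers by passing to linearly independent constraints or to finitely many cones; see [1, 4, 6, 7]. One must still show that the projection of a polyhedron is closed, and then localize. The proof above uses no multipliers, separation, nearest points, or theorem on projections of polyhedra, and it does not first establish a global estimate.

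Its ingredients are old. Shrinking a neighborhood to avoid finitely many closed sets is the idea of Robinson's lemma. Moving until another inequality becomes active is the ratio test of linear programming. Affine inverses of a projection along faces appear in the lifting theorem of Walkup and Wets [12]. What we have not seen before is the choice (3), which applies Robinson's idea to the *flats* instead of the components. It guarantees that, wherever we stand over $N$, the active equations can be solved at $x_0$. Thus we never have to release an active inequality, and so never need multipliers to decide which one to release.

The proof gives explicit constants. The radius of $N$ may be taken to be the least positive distance from $x_0$ to a set $\pi(L)$, or $+\infty$ if there is none, and $\lambda$ may be taken to be the largest of the norms $\|T\|$. This modulus need not be the best one. For instance, with Euclidean norms and $\varepsilon>0$, let

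$$F(x):=\{y\in\mathbb R^2\mid y_2\ge|\varepsilon y_1+x|\},\qquad x\in\mathbb R.$$

Increasing $y_2$ by $|x-x_0|$ shows that the modulus $1$ works, whereas the flat $\{y_2=0,\ \varepsilon y_1+x=0\}$ has $\lambda_L\ge1/\varepsilon$.

Robinson's second continuity result [8, Proposition 2] follows from the same step along a segment, now with $x$ held fixed. This is essentially the familiar argument that minimal faces of polyhedra are affine sets [10, Chapter 8]. We write $d[y,S]:=\inf\{\|y-s\|\mid s\in S\}$.

**PROPOSITION 2.** *Let $F$ be polyhedral, with $\lambda$ as in the proof of Proposition 1. There is a constant $\kappa$ such that*

$$d[0,F(x)]\le\kappa+\lambda\|x\|\qquad\text{for all }x\in\operatorname{dom}F. \tag{4}$$

*Moreover, each bounded subset of $\operatorname{im}F$ is contained in $F(M)$ for some bounded set $M$.*

PROOF: Fix a point $(x_L,y_L)$ in each flat $L$, and let $\kappa$ be an upper bound for the numbers $\|y_L\|+\lambda\|x_L\|$. Given $x\in\operatorname{dom}F$, take a component $G$ with $x\in\pi(G)$. Choose $y$ so that $(x,y)\in G$ has as few slack inequalities as possible, and let $L$ be the flat defined by the active ones. The lemma provides $(x,y')\in L$ with $\|y'-y_L\|\le\lambda\|x-x_L\|$.

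If $(x,y')$ were not in $G$, the last point in $G$ of the segment from $(x,y)$ to $(x,y')$ would have the same first coordinate and fewer slack inequalities. Hence $y'\in F(x)$, and $\|y'\|\le\kappa+\lambda\|x\|$. This proves (4). The last assertion follows by applying (4) to $F^{-1}$. ∎

## 3. Applications to linear inequalities

We finish by reversing the usual order of deduction, obtaining the global estimates from Proposition 1. The passage from a local to a global modulus under convexity is known; we follow the argument of Camacho, Cánovas and Parra [2, Lemma 2].

**PROPOSITION 3** (Walkup and Wets). *Let $F$ be polyhedral with convex graph, and let $\lambda$ be as in Proposition 1. Then*

$$F(x)\subset F(x_0)+\lambda\|x-x_0\|B\qquad\text{for all }x\in\mathbb R^n\text{ and }x_0\in\operatorname{dom}F.$$

PROOF: Let $y\in F(x)$, and let $y_0$ be a point of the nonempty closed set $F(x_0)$ nearest to $y$. For $0<t\le1$, the point $(x_t,y_t):=(1-t)(x_0,y_0)+t(x,y)$ lies in the graph. If $t$ is small enough, (2) applies to $x_t$, and

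$$\|y-y_0\|=d[y,F(x_0)]\le\|y-y_t\|+d[y_t,F(x_0)]\le(1-t)\|y-y_0\|+t\lambda\|x-x_0\|.$$

It follows that $\|y-y_0\|\le\lambda\|x-x_0\|$. ∎

**COROLLARY** (Hoffman). *For each real $n\times m$ matrix $A$ there is a constant $\lambda$ such that, whenever $P(b):=\{y\mid Ay\le b\}$ is nonempty,*

$$d[y,P(b)]\le\lambda\|(Ay-b)_+\|\qquad\text{for all }y\in\mathbb R^m,$$

*where the subscript $+$ denotes the coordinatewise positive part.*

PROOF: The multifunction $P$ is polyhedral with convex graph, and $y\in P\big(b+(Ay-b)_+\big)$. Apply Proposition 3 with $x_0=b$ and $x=b+(Ay-b)_+$. ∎
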